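# SECOND ORDER CHARACTERIZATIONS OF CONVEX VECTOR FUNCTIONS WITH SHARP EXCEPTIONAL SETS

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize differentiable cone-convex vector functions by a second order test. The test is required only outside an exceptional set, and only along a dense set of directions that may change from point to point. For functions of $n\ge2$ variables with locally $\alpha$-Hölder derivative, $0<\alpha<1$, the exceptional set may have locally finite $n\alpha$-dimensional Hausdorff measure, and "locally finite" cannot be replaced by "$\sigma$-finite". If such a function is not cone-convex, the test fails in $k$ independent directions on a set of dimension at least $n-k+k\alpha$. This bound is attained for every $k=1,\dots,n$.

*Mathematics Subject Classification:* 26B25, 28A78, 49J52, 90C29.

*Key words:* Vector convexity, Second order generalized derivatives, Hausdorff measure.

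## Contents

1. Introduction
2. A Second Order Test for Vector Functions
3. Characterizations of Convex Vector Functions
4. Exceptional Sets of $\sigma$-Finite Measure
5. Exceptional Sets of Minimal Dimension
6. Optimality Conditions

References

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be open and convex, and let $C\subset\mathbb R^m$ be a closed convex cone, not necessarily pointed. A function $f:\Omega\to\mathbb R^m$ is called $C$-convex when
$$tf(x)+(1-t)f(y)-f(tx+(1-t)y)\in C\qquad(x,y\in\Omega,\ 0<t<1).$$
By separation, this means that $\xi f=\langle\xi,f\rangle$ is convex for every $\xi$ in the dual cone $C^*=\{\xi:\langle\xi,c\rangle\ge0\ \ \forall c\in C\}$.

Cusano, Fini and La Torre [6, Theorem 4.3] proved that a differentiable $C$-convex function satisfies
$$D^2f(x)(d,0)\subset C\quad\text{for all }x\text{ and }d,\tag{1.1}$$
where $D^2f$ is their set valued version of the parabolic derivative of Ben-Tal and Zowe [2]. (The opening definition in [6] has the opposite sign; ours is the one used in their proofs.) Condition (1.1) is not sufficient, because its left side may be empty. We use a test that every differentiable $C$-convex function passes, and that is passed whenever $D^2f(x)(d,0)$ meets $C$. We then determine how large the sets of untested points can be.

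Scalar characterizations by second order directional derivatives, imposed at all points and in all directions, are due to Huang and Ng [10] and to Ginchev and Ivanov [7]. Touching test functions are used in [1], and other generalized derivatives in [5, 12]. A Lebesgue null set can be ignored if the function is already known to be $C^{1,1}$, semiconvex or subharmonic (see [12, Theorem 3.2], [8] and [4]). Closed exceptional sets for convexity are studied in [9, 13, 14, 16], and Hausdorff measure conditions for subharmonicity in [15].

Here the exceptional sets need not be closed, no second order bound is assumed, and the tested directions depend on the point. For a locally $\alpha$-Hölder derivative, $0<\alpha<1$, and $C\neq\mathbb R^m$, our results include the following.

- If $n\ge2$, it suffices to test a dense set of directions at each point outside a set of locally finite $\mathcal H^{n\alpha}$ measure (Theorem 3.3). Thus a set of positive measure in the critical dimension may be ignored. This is false for $n=1$.
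- A set of $\sigma$-finite $\mathcal H^{n\alpha}$ measure cannot in general be ignored (Theorem 4.4).
- If $f$ is not $C$-convex, the test fails in $k$ independent directions on a set of dimension at least $n-k+k\alpha$. A single function attains this bound for all $k$ (Corollary 3.5 and Theorem 5.2).

The first two results are proved for the general moduli defined below, and also for tests along $k$-dimensional subspaces, with a countable family of subspaces in the second. The case $k=1$ of Theorem 3.3, and the case of an empty exceptional set, follow from standard arguments and are not claimed as new. Our contributions are the critical statement for $k\ge2$ and the two sharpness theorems.

**Definition 1.1.** A *modulus* is a continuous, strictly increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. We write $f\in C^{1,\omega}_{\rm loc}$ if on each compact subset of $\Omega$ we have $\|\nabla f(x)-\nabla f(y)\|\le M\omega(\|x-y\|)$ for some $M$.

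The limit condition only leaves out the known case of a Lipschitz derivative. For a nondecreasing function $h$, the Hausdorff outer measure is
$$\mathcal H^h(A)=\lim_{\delta\downarrow0}\ \inf\Big\{\sum_j h(\operatorname{diam}A_j):A\subset\bigcup_jA_j,\ \operatorname{diam}A_j\le\delta\Big\}.$$
We write $\mathcal H^s$ when $h(t)=t^s$, so that $\mathcal H^0$ is the counting measure, and we put
$$h_k(t)=t^{n-k}\omega(t)^k,\qquad k=1,\dots,n.$$
A set has *locally finite* measure if its intersection with each compact subset of $\Omega$ has finite measure. We shall use the following elementary facts.

- A modulus is subadditive, $t/\omega(t)$ is nondecreasing, and $\omega(t)\ge\omega(1)\min\{t,1\}$.
- For $c\ge1$ we have $\omega(ct)\le c\,\omega(t)$ and $h_k(ct)\le c^nh_k(t)$.
- Sets of $\sigma$-finite $\mathcal H^{h_k}$ measure are Lebesgue null.

## 2. A Second Order Test for Vector Functions

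For a differentiable $f:\Omega\to\mathbb R^m$ put
$$q_f(x,d,t)=2t^{-2}\,[f(x+td)-f(x)-t\nabla f(x)d].$$
The set $D^2f(x)(d,0)$ of [6] consists of the limits in $\mathbb R^m$ of the sequences $q_f(x,d,t_j)$ with $t_j\downarrow0$. For $f\in C^1$, replacing the ray by a parabola $x+td+t^2w/2$ merely translates this set by $\nabla f(x)w$.

**Definition 2.1.** The cone of directions that pass the test at $x$ is
$$G_f(x)=\Big\{d\in\mathbb R^n:\liminf_{t\downarrow0}\operatorname{dist}(q_f(x,d,t),C)=0\Big\}.$$
For a linear subspace $V\subset\mathbb R^n$ and for $1\le k\le n$ we set
$$N_f(V)=\{x\in\Omega: G_f(x)\cap V\text{ is not dense in }V\},$$
$$Z_k(f)=\{x\in\Omega:\mathbb R^n\setminus G_f(x)\text{ contains }k\text{ linearly independent vectors}\}.$$

If $D^2f(x)(d,0)\cap C\ne\emptyset$, then $d\in G_f(x)$. Since a nonempty open subset of $V$ spans $V$, we also have
$$N_f(V)\subset Z_k(f)\quad\text{when }\dim V=k.\tag{2.1}$$

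The next statement is what the proof of [6, Theorem 4.3] gives.

**Proposition 2.1.** *If $f$ is differentiable and $C$-convex, then (1.1) holds and $G_f(x)=\mathbb R^n$ for all $x\in\Omega$.*

*Proof.* For $\xi\in C^*$ the convex function $\xi f$ lies above its tangent planes, so $\xi q_f\ge0$. Hence $q_f$ takes its values in the closed set $C$. □

The following example shows why (1.1) itself cannot serve as the test.

**Example 2.1.** Let $P$ be the ternary Cantor set and $c$ the Cantor function, extended by constants to $\mathbb R$. The function $\rho(s)=\operatorname{dist}(s,P)^{-1/4}$ is locally integrable, since $\sum_j2^j3^{-3j/4}<\infty$. Take $C=\mathbb R^2_+$ and
$$f(x)=\Big(\int_0^x\!\!\int_0^y\rho(s)\,ds\,dy,\ -\int_0^xc(s)\,ds\Big).$$
For $x\notin P$ we have $D^2f(x)(d,0)=\{(\rho(x)d^2,0)\}$. For $x\in P$ and $d\ne0$, the first component of $q_f(x,d,t)$ is at least $d^2|td|^{-1/4}$, so $D^2f(x)(d,0)=\emptyset$. Thus $f$ is $C^1$ and satisfies (1.1), but its second component is not convex.

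Our other examples will be built from scalar functions by means of the next remark.

**Remark 2.1.** Let $g:\mathbb R^n\to\mathbb R$ be differentiable.

(a) By continuity in $t$, $D^2g(x)(d,0)=\mathbb R$ if and only if $q_g(x,d,\cdot)$ is unbounded both above and below on $(0,1]$.

(b) Let $z\in\mathbb R^m\setminus C$ and $f=gz$. If $0\in D^2g(x)(d,0)$, then $0\in D^2f(x)(d,0)\cap C$. If $g$ is not concave, for instance if it is bounded and nonconstant, then $f$ is not $C$-convex.

## 3. Characterizations of Convex Vector Functions

Let $g$ be a differentiable real function on an open set $U\subset\mathbb R^k$. Denote by $W(g)$ the set of $x\in U$ for which there is a quadratic form $Q$, negative at some vector, such that
$$g(x+v)-g(x)-\nabla g(x)v\le Q(v)\quad\text{for all small }v.\tag{3.1}$$

We estimate $W(g)$ by the contact set method of Aleksandrov, Bakelman and Pucci (see [3, Chapter 3]). The additional observation is that the transversal curvature of the test functions can be sent to infinity without changing the constant in the estimate.

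**Lemma 3.1.** *Let $U\subset\mathbb R^k$ be open and convex, and let $g:U\to\mathbb R$ be differentiable and not convex. Then $W(g)$ is uncountable. If moreover $\|\nabla g(x)-\nabla g(x')\|\le M\omega(\|x-x'\|)$ on $U$, then $\mathcal H^{\omega^k}(W(g))$ is positive, and it is infinite when $k\ge2$.*

*Proof.* Write $x=(s,z)\in\mathbb R\times\mathbb R^{k-1}$. When $k=1$, the variables $z$ and $y$ below are absent. After a rigid motion and the subtraction of an affine function, there are $a<0<b$ with $[a,b]\times\{0\}\subset U$ and
$$g(0,0)>\max\{g(a,0),g(b,0)\}.$$
Choose $\varepsilon,\rho>0$ such that $T=[a,b]\times\{\|z\|\le\rho\}$ lies in $U$ and
$$g(0,y)>g(s,z)+3\varepsilon\quad\text{for }s\in\{a,b\},\ \|y\|\le\rho,\ \|z\|\le\rho.$$
Put $\ell=b-a$, and take any $\Lambda$ with $\Lambda\rho^2/4>\max_Tg-\min_Tg+2\varepsilon$. For $|p|\le\varepsilon/\ell$ and $\|y\|\le\rho/2$, consider
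$$\Phi(s,z)=g(s,z)+\varepsilon\ell^{-2}s^2-ps-\Lambda\|z-y\|^2.$$

On the boundary of $T$ we have $\Phi<g(0,y)=\Phi(0,y)$. This follows from the choice of $\varepsilon$ when $s\in\{a,b\}$, and from the choice of $\Lambda$ when $\|z\|=\rho$. So $\Phi$ attains its maximum over $T$ at an interior point $x=(s,z)$, where $\nabla\Phi(x)=0$. Hence (3.1) holds with
$$Q(v_1,v')=-\varepsilon\ell^{-2}v_1^2+\Lambda\|v'\|^2,$$
and $x\in W(g)$. The equation $\nabla\Phi(x)=0$ reads
$$F_\Lambda(x):=\nabla g(x)+(2\varepsilon\ell^{-2}s,\,-2\Lambda z)=(p,\,-2\Lambda y).$$
Letting $p$ and $y$ vary, we obtain
$$F_\Lambda(W(g))\supset R_\Lambda:=[-\varepsilon/\ell,\varepsilon/\ell]\times\{\|z\|\le\Lambda\rho\}.$$
In particular $W(g)$ is uncountable.

Now assume the bound on $\nabla g$. Since $t=o(\omega(t))$, there is $\delta_\Lambda>0$ such that
$$\operatorname{diam}F_\Lambda(A)\le(M+1)\,\omega(\operatorname{diam}A)\quad\text{if }A\subset U,\ \operatorname{diam}A\le\delta_\Lambda.$$
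A subset of $\mathbb R^k$ of diameter $D$ has outer Lebesgue measure at most $D^k$. Applying this to the images of the members of a fine cover of $W(g)$ gives
$$\operatorname{vol}(R_\Lambda)\le(M+1)^k\,\mathcal H^{\omega^k}(W(g)).$$
The left side is a positive constant times $\Lambda^{k-1}$, and the right side does not depend on $\Lambda$. Let $\Lambda\to\infty$. □

We also need the classical slicing inequality (compare [11, Theorem 7.7]). We include the proof for our gauges.

**Lemma 3.2.** *Let $V$ be a subspace of dimension $k<n$. Let $\nu$ be either $\omega^k$ or the constant $1$, and put $h(t)=t^{n-k}\nu(t)$. For $A\subset\mathbb R^n$ and $y\in V^\perp$ let $A_y=\{v\in V:y+v\in A\}$. If $\mathcal H^h(A)$ is finite (respectively zero), then $\mathcal H^\nu(A_y)$ is finite (respectively zero) for almost every $y$.*

*Proof.* For each $l$, cover $A$ by nonempty sets $A_{lj}$ of diameter at most $1/l$, with $\sum_jh(\operatorname{diam}A_{lj})\le\mathcal H^h(A)+1/l$. Let $B_{lj}$ be the closure of the projection of $A_{lj}$ on $V^\perp$, and put
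$$F_l=\sum_j\nu(\operatorname{diam}A_{lj})\,\mathbf 1_{B_{lj}}.$$
Then $\int F_l\le\mathcal H^h(A)+1/l$ and $\mathcal H^\nu(A_y)\le\liminf_lF_l(y)$. Fatou's lemma gives both claims. □

We can now prove the characterization.

**Theorem 3.3.** *Let $f:\Omega\to\mathbb R^m$ be differentiable, let $1\le k\le n$, and let $\mathcal V$ be a family of $k$-dimensional subspaces whose union is dense in $\mathbb R^n$. The following are equivalent.*

(i) *$f$ is $C$-convex.*

(ii) *$G_f(x)=\mathbb R^n$ for every $x\in\Omega$.*

(iii) *For each $V\in\mathcal V$, the set $N_f(V)$ has $\sigma$-finite $\mathcal H^{n-k}$ measure.*

*If $f\in C^{1,\omega}_{\rm loc}$ for a modulus $\omega$, they are also equivalent to the following.*

(iv) *For each $V\in\mathcal V$, the $\mathcal H^{h_k}$ measure of $N_f(V)$ is locally finite if $k\ge2$, and zero if $k=1$.*

*Proof.* By Proposition 2.1, (i) implies (ii). Under (ii) all the sets $N_f(V)$ are empty, so (iii) and (iv) hold.

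Suppose that (i) fails. There are $\xi\in C^*$, points $a,b\in\Omega$ and $t_0\in(0,1)$ such that $g=\xi f$ satisfies
$$g(t_0a+(1-t_0)b)>t_0g(a)+(1-t_0)g(b).$$
Moving $b$ slightly, we may assume that $b-a$ belongs to some $V\in\mathcal V$. Choose $\rho>0$ so that the closed $2\rho$-neighbourhood $T$ of $[a,b]$ lies in $\Omega$, and so that the inequality persists when $a$ and $b$ are both translated by a vector of length less than $\rho$. Put
$$U=\{v\in V:\operatorname{dist}(v,[0,b-a])<\rho\}.$$
For $y\in V^\perp$ with $\|y\|<\rho$, the function $g_y(v)=g(a+y+v)$ is not convex on $U$.

Let $v\in W(g_y)$, with associated form $Q$ on $V$, and put $x=a+y+v$. If $d\in V$ and $Q(d)<0$, then $\xi q_f(x,d,t)\le2Q(d)$ for small $t$. As $\xi\in C^*$, it follows that
$$\operatorname{dist}(q_f(x,d,t),C)\ge-2Q(d)/\|\xi\|>0.$$
Thus $G_f(x)$ misses the nonempty open subset $\{Q<0\}$ of $V$, and $x\in N_f(V)$. With $A=(N_f(V)\cap T)-a$, we have proved that
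$$W(g_y)\subset A_y\quad\text{for all }y\in V^\perp,\ \|y\|<\rho.$$

By Lemma 3.1 all these slices are uncountable. If $f\in C^{1,\omega}_{\rm loc}$, their $\mathcal H^{\omega^k}$ measure is positive, and it is infinite for $k\ge2$. For $k=n$ this directly contradicts (iii) and (iv).

For $k<n$ we use Lemma 3.2. Under (iii), $A$ is a countable union of sets of finite $\mathcal H^{n-k}$ measure, so almost all its slices are countable. Under (iv), almost all slices have finite $\mathcal H^{\omega^k}$ measure, and measure zero if $k=1$. In each case we have a contradiction. □

The choice $\mathcal V=\{\mathbb R^n\}$ gives a statement in terms of the derivative of [6] alone.

**Corollary 3.4.** *Let $n\ge2$ and $f\in C^{1,\omega}_{\rm loc}$, and let $E\subset\Omega$ have locally finite $\mathcal H^{\omega^n}$ measure. Suppose that for each $x\in\Omega\setminus E$ the directions $d$ with*
$$D^2f(x)(d,0)\cap C\neq\emptyset$$
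*are dense in $\mathbb R^n$. Then $f$ is $C$-convex, and (1.1) holds.*

Taking for $\mathcal V$ all $k$-dimensional subspaces and using (2.1), we obtain the following.

**Corollary 3.5.** *Let $f$ be differentiable and not $C$-convex. Then for $k=1,\dots,n$ the set $Z_k(f)$ does not have $\sigma$-finite $\mathcal H^{n-k}$ measure. If $f\in C^{1,\omega}_{\rm loc}$, then $\mathcal H^{h_1}(Z_1(f))>0$, and $\mathcal H^{h_k}(Z_k(f))=\infty$ for $k\ge2$. In particular, if $\nabla f$ is locally $\alpha$-Hölder with $0<\alpha<1$, then*
$$\dim_HZ_k(f)\ge n-k+k\alpha.$$

## 4. Exceptional Sets of $\sigma$-Finite Measure

In this section we show that condition (iv) is sharp for every modulus. Let $X_\omega$ be the Banach space of real $C^1$ functions on $\mathbb R^n$ for which
$$\|g\|_\omega=\sup|g|+\sup\|\nabla g\|+\sup_{x\ne y}\frac{\|\nabla g(x)-\nabla g(y)\|}{\omega(\|x-y\|)}<\infty.$$
We use the same norm for functions of one variable. Composition with a fixed linear form and multiplication by a fixed smooth compactly supported function are bounded operations for these norms.

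Our perturbations are sums of one-variable functions that are strongly convex off a Cantor set. Sums of this kind were used for closed product sets in [13] and [9, Lemma 4.1]. We superpose them in a dense family of coordinate systems.

**Lemma 4.1.** *For each $r>0$ there are an $r$-periodic function $u_r\in C^1(\mathbb R)$ and a closed set $P_r\subset\mathbb R$ such that:*

- *$u_r''=1$ outside $P_r$;*
- *each bounded part of $P_r$ is covered by $O(1/\omega(\delta))$ intervals of length $\delta$, as $\delta\downarrow0$;*
- *$\|u_r\|_\omega$ is finite and tends to $0$ as $r\downarrow0$.*

*Proof.* Define $\ell_j$ by $\omega(\ell_j)=2^{-j}\omega(r)$. Concavity gives $\ell_{j+1}\le\ell_j/2$. Starting from $[0,r]$, replace each interval of generation $j$ by the two closed intervals of length $\ell_{j+1}$ at its ends. Let $P$ be the limit set, and let $\mu$ be the nonatomic probability measure on $P$ that gives mass $2^{-j}$ to each interval of generation $j$.

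Suppose that $\ell_{j+1}<\delta\le\ell_j$. Then $P$ is covered by $2^{j+1}\le2\omega(r)/\omega(\delta)$ intervals of length $\delta$. Moreover, an interval of length $\delta$ meets at most three intervals of generation $j$, so its mass is at most $6\omega(\delta)/\omega(r)$.

The function $w(y)=y-r\mu([0,y])$ vanishes at $0$ and $r$, and has mean zero on $[0,r]$ by symmetry. Extend it periodically, and put $u_r(y)=\int_0^yw$ and $P_r=P+r\mathbb Z$. Then $|w|\le r$ and $|u_r|\le r^2$. For $0<\delta\le r$,
$$|w(y+\delta)-w(y)|\le\delta+12\,r\,\frac{\omega(\delta)}{\omega(r)}\le\frac{13\,r}{\omega(r)}\,\omega(\delta).$$
The final bound also holds for $\delta>r$, because $|w|\le r$. Finally, $r/\omega(r)\to0$. □

Let $\lambda_1,\dots,\lambda_k$ be independent linear forms. Each bounded part of a set
$$\{x\in\mathbb R^n:\lambda_i(x)\in P_{r_i},\ i=1,\dots,k\}\tag{4.1}$$
is covered by $O(\omega(\delta)^{-k}\delta^{k-n})$ sets of diameter $O(\delta)$. So (4.1) has locally finite $\mathcal H^{h_k}$ measure.

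**Example 4.1.** The function $g(x)=x_1^2/2-u_1(x_1)$ belongs to $C^{1,\omega}_{\rm loc}$ and is not concave. It is locally affine outside $P_1\times\mathbb R^{n-1}$. By Remark 2.1(b), for $k=1$ and $C\ne\mathbb R^m$, the word "zero" in (iv) cannot be replaced by "locally finite".

For the next two lemmas, fix independent unit vectors $d_1,\dots,d_k$, signs $\sigma_1,\dots,\sigma_k\in\{-1,1\}$ and a number $j>0$. For an open set $O$ put
$$\delta_O(x)=\tfrac12\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus O)\}.$$
We say that $g$ has *property* (P) *on* $O$ if for every $x\in O$ there are $i$ and $t$ with
$$0<t<\delta_O(x),\qquad\sigma_i\,q_g(x,d_i,t)>j.\tag{4.2}$$

**Lemma 4.2.** *Let $g\in C^1(\mathbb R^n)$ have property* (P) *on $O$. There is a continuous $\tau:O\to(0,\infty)$ such that $g+\varphi$ has property* (P) *on $O$ whenever $\varphi\in C^1(\mathbb R^n)$ and $|\varphi|+\|\nabla\varphi\|\le\tau$ on $O$.*

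*Proof.* For fixed $i$ and $t$, condition (4.2) is open in $x$. So $O$ has a locally finite cover by compact sets $A_l\subset O$, on each of which a single pair $(i_l,t_l)$ works. Put
$$A_l'=A_l\cup(A_l+t_ld_{i_l})\subset O.$$
By compactness there is $c_l>0$ such that (4.2) persists on $A_l$ whenever $|\varphi|+\|\nabla\varphi\|\le c_l$ on $A'_l$.

If $A'_l$ meets a compact set $S\subset O$, then $A_l$ meets
$$\{x:\operatorname{dist}(x,S)\le\tfrac12,\ \delta_O(x)\ge\tfrac23\min_S\delta_O\},$$
which is a compact subset of $O$. Hence the family $(A'_l)$ is locally finite in $O$. We can therefore choose a positive continuous $\tau$ with $\tau\le c_l$ on each $A'_l$. □

**Lemma 4.3.** *Let $g\in X_\omega$ be smooth on an open set $O$, let $\tau:O\to(0,\infty)$ be continuous, and let $\varepsilon>0$. There are an open set $O'\subset O$ and $\varphi\in X_\omega$ such that:*

- *$O\setminus O'$ has $\sigma$-finite $\mathcal H^{h_k}$ measure;*
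- *$\|\varphi\|_\omega\le\varepsilon$, and $|\varphi|+\|\nabla\varphi\|$ is at most $\tau$ on $O$ and vanishes outside $O$;*
- *$g+\varphi$ is smooth on $O'$ and has property* (P) *on $O'$.*

*Proof.* Choose linear forms $\lambda_i$ with $\lambda_i(d_i)=1$ and $\lambda_i(d_p)=0$ for $p\ne i$. Let $(\chi_l)$ be a locally finite smooth partition of unity on $O$ with compact supports. Put
$$K_l=j+2+\max_{\operatorname{supp}\chi_l}\|\nabla^2g\|,\qquad \psi(x)=\sum_lK_l\,\chi_l(x)\sum_{i=1}^k\sigma_i\,u_{r_l}(\lambda_i(x)).$$
By Lemma 4.1 we can take the $r_l$ so small that the series converges in $X_\omega$, that $\|\psi\|_\omega\le\varepsilon/2$, that $|\psi|+\|\nabla\psi\|\le\tau/2$ on $O$, and that
$$\sum_lK_l\big(k\sup|u_{r_l}|\,\sup\|\nabla^2\chi_l\|+2\sup|u'_{r_l}|\,\sup\|\nabla\chi_l\|\big)\le1.\tag{4.3}$$
Both $\psi$ and $\nabla\psi$ vanish outside $O$. The sets
$$F_i=\bigcup_l\big(\operatorname{supp}\chi_l\cap\lambda_i^{-1}(P_{r_l})\big)$$
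are closed in $O$. Define $O'=O\setminus\bigcap_iF_i$. Then $O\setminus O'$ is covered by countably many sets of the form (4.1).

Let $x\in O'$ and choose $i$ with $x\notin F_i$. The forms $\lambda_p$ with $p\neq i$ are constant on the line $x+td_i$. Hence $t\mapsto\sigma_i(g+\psi)(x+td_i)$ is smooth near $0$. By (4.3), its second derivative at $0$ is at least
$$-\|\nabla^2g(x)\|+\sum_lK_l\chi_l(x)-1\ge j+1.$$
So $g+\psi$ has property (P) on $O'$. Let $\tau'\le\tau/2$ be a function given by Lemma 4.2 for $g+\psi$ and $O'$.

It remains to smooth $\psi$ on $O'$, which we do by the usual mollification with variable radius. Let $(\zeta_l)$ be a locally finite smooth partition of unity on $O'$ with compact supports. Put $\eta=\sum_la_l\zeta_l$, with $a_l>0$ so small that the series and all its derivatives converge uniformly on $\mathbb R^n$. For a smooth probability density $\theta$ supported in the unit ball, set
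$$\varphi(x)=\int\psi(x+\eta(x)y)\,\theta(y)\,dy.$$
The substitution $z=x+\eta(x)y$ shows that $\varphi$ is smooth on $O'=\{\eta>0\}$. On all of $\mathbb R^n$,
$$\nabla\varphi(x)=\int\big[\nabla\psi(x+\eta(x)y)+\langle\nabla\psi(x+\eta(x)y),y\rangle\nabla\eta(x)\big]\theta(y)\,dy.$$
Therefore $\varphi=\psi$ and $\nabla\varphi=\nabla\psi$ outside $O'$, and
$$|\varphi-\psi|+\|\nabla\varphi-\nabla\psi\|\le\|\psi\|_\omega\big(\eta+\omega(\eta)+\|\nabla\eta\|\big).$$
Since $\omega$ is subadditive, the right side is at most $\tau'$ on $O'$ if the $a_l$ are small enough.

If the $C^2$ norm of $\eta$ is $\kappa\le1$, the maps $x\mapsto x+\eta(x)y$ with $\|y\|\le1$ are $(1+\kappa)$-Lipschitz. The formula for $\nabla\varphi$ then gives $\|\varphi\|_\omega\le(1+O(\kappa))\|\psi\|_\omega$. Decreasing the $a_l$ once more, we obtain $\|\varphi\|_\omega\le\varepsilon$. □

**Theorem 4.4.** *Let $\omega$ be a modulus, let $1\le k\le n$, and let $\mathcal V$ be a nonempty, at most countable family of $k$-dimensional subspaces. There are a nonconstant $g\in X_\omega$ and a set $E$ of $\sigma$-finite $\mathcal H^{h_k}$ measure such that*
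$$\{d\in V:D^2g(x)(d,0)=\mathbb R\}\ \text{ is dense in }V\qquad(x\notin E,\ V\in\mathcal V).$$
*Consequently, for every closed convex cone $C\neq\mathbb R^m$, there is $f:\mathbb R^n\to\mathbb R^m$ of class $C^{1,\omega}_{\rm loc}$ which is not $C$-convex and satisfies $N_f(V)\subset E$ for all $V\in\mathcal V$.*

*Proof.* In each $V\in\mathcal V$ fix a countable dense subset of the unit sphere. Consider all choices of $k$ independent vectors from one of these subsets, together with $k$ signs. List the choices in a sequence in which each occurs infinitely often. Let $(\mathrm P_j)$ be property (P) for the $j$th choice and the number $j$.

Start with $g_0=0$ and $O_0=\mathbb R^n$. At step $j$, apply Lemma 4.3 to $g_{j-1}$ and $O_{j-1}$, with
$$\varepsilon=2^{-j},\qquad\tau=2^{-j}\min\{1,\tau_1,\dots,\tau_{j-1}\}.$$
We obtain $O_j\subset O_{j-1}$ and $g_j=g_{j-1}+\varphi_j$, which is smooth and has property $(\mathrm P_j)$ on $O_j$. Let $\tau_j$ be the corresponding function from Lemma 4.2.

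The series $g=\sum_j\varphi_j$ converges in $X_\omega$, and
$$|g-g_j|+\|\nabla g-\nabla g_j\|\le\tau_j\quad\text{on }O_j.$$
So $g$ has property $(\mathrm P_j)$ on $O_j$ for every $j$. The set $E=\bigcup_j(O_{j-1}\setminus O_j)$ has $\sigma$-finite $\mathcal H^{h_k}$ measure.

Let $x\notin E$ and let $d_1,\dots,d_k$ be a listed tuple. Suppose that $D^2g(x)(d_i,0)\ne\mathbb R$ for every $i$. By Remark 2.1(a), there are signs $\sigma_i$ such that all the functions $\sigma_iq_g(x,d_i,\cdot)$ are bounded above on $(0,1]$. This contradicts $(\mathrm P_j)$ for a large $j$ at which this choice occurs. So $D^2g(x)(d_i,0)=\mathbb R$ for some $i$.

Every nonempty open cone in $V$ contains a listed tuple, and the equality $D^2g(x)(d,0)=\mathbb R$ is invariant under positive scaling of $d$. This proves density. Since $E$ is Lebesgue null, $g$ is not constant. Remark 2.1(b) gives $f$. □

**Remark 4.1.** In particular, Corollary 3.4 is false for sets of $\sigma$-finite measure when $C\ne\mathbb R^m$. Also, $\mathcal H^h(E)=0$ whenever $h=o(h_k)$ at $0$. So no such gauge can replace $h_k$ in Theorem 3.3, even if the exceptional sets are required to be null.

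## 5. Exceptional Sets of Minimal Dimension

Theorem 4.4 only provides a dense set of directions that pass the test. We now show that in the Hölder scale the critical dimension does not improve even when, outside the exceptional set, all the failing directions at a point lie in a subspace of dimension $k-1$.

We first construct a periodic function which, away from a lattice, is strongly convex near at least one coordinate direction. Below, $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$.

**Lemma 5.1.** *Let $0<\beta<1$ and $p(y)=(\sin y_1,\dots,\sin y_k)$. There are $c,\theta_0>0$ and a smooth function $\Psi$ on $\{p\neq0\}$ such that:*

- *$\|\nabla^j\Psi\|\le\mathrm{const}\cdot\|p\|^{\beta-j}$ for $j=0,1,2$;*
- *for each $y$ with $p(y)\neq0$ there is $i$ such that $\nabla^2\Psi(y)(v,v)\ge c$ whenever $\|v-e_i\|\le\theta_0$.*

*Proof.* For $0<\delta<1$ and $u\in\mathbb R^k\setminus\{0\}$ put
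$$N(u)=\sum_{j=1}^k\big(u_j^2+\delta^2\|u\|^2\big)^{1/2},\qquad H=-N^\beta.$$
Suppose that $\|u\|=1$ and that $|u_i|$ is maximal, so that $u_i^2\ge1/k$. Then
$$1\le N\le2k,\qquad|\partial_iN|\ge u_i\,\partial_iN\ge u_i^2/\sqrt2\ge1/(2k).$$

As a function of $u_i$, each term of $N$ has the form $(au_i^2+b)^{1/2}$, with second derivative $ab(au_i^2+b)^{-3/2}$. For $j\ne i$ we have $a=\delta^2$ and $au_i^2+b\ge\max\{b,\delta^2\}$, so this derivative is at most $\delta$. For $j=i$ we have $1\le a\le2$ and $b\le\delta^2$, so it is at most $2k^{3/2}\delta^2$. Hence $0\le\partial_i^2N\le3k^2\delta$, and
$$\partial_i^2H=\beta N^{\beta-2}\big[(1-\beta)(\partial_iN)^2-N\partial_i^2N\big]\ge\beta N^{\beta-2}\Big[\frac{1-\beta}{4k^2}-6k^3\delta\Big].$$
Fix $\delta$ so that the last bracket is positive. There is then $c_0>0$ such that $\partial_i^2H\ge c_0$ and $-u_i\partial_iH\ge c_0$ for all such $u$ and $i$.

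Let $\Psi=H\circ p$. The bounds on its derivatives hold because $H$ is homogeneous of degree $\beta$ and $p$ is bounded. If $|p_i(y)|$ is maximal, homogeneity also gives
$$\partial_i^2\Psi=(1-p_i^2)\,\partial_i^2H(p)-p_i\,\partial_iH(p)\ge c_0\|p\|^{\beta-2}\big(1-p_i^2+\|p\|^2\big)\ge c_0\|p\|^{\beta-2}.$$
By the bound on $\nabla^2\Psi$, there is $\theta_0>0$, independent of $y$, such that for $\|v-e_i\|\le\theta_0$,
$$\nabla^2\Psi(y)(v,v)\ge\tfrac12c_0\|p\|^{\beta-2}\ge\tfrac12c_0k^{(\beta-2)/2}.\qquad\square$$

For $0\le\alpha<1$, let $\|\cdot\|_\alpha$ be the norm of Section 4 with $\omega(t)$ replaced by $t^\alpha$. For $\alpha=0$ it is equivalent to the $C^1$ norm. Let $Y$ be the space of bounded functions on $\mathbb R^n$ with bounded Lipschitz gradient, and let $Y_\alpha$ be its closure in the Banach space of $C^1$ functions with finite norm $\|\cdot\|_\alpha$. Put
$$S_k(g)=\{x:D^2g(x)(d,0)\ne\mathbb R\text{ for }k\text{ linearly independent vectors }d\}.$$

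**Theorem 5.2.** *Let $0\le\alpha<1$. For all $g$ in a residual subset of $Y_\alpha$,*
$$\dim_HS_k(g)=n-k+k\alpha,\qquad k=1,\dots,n.$$
*For such a $g$ and any $z\in\mathbb R^m\setminus C$, the function $f=gz$ is not $C$-convex, and $\dim_HZ_k(f)=n-k+k\alpha$ for all $k$.*

*Proof.* Fix $k$ and a rational number $s$ with $n-k+k\alpha<s<n$. Choose $\gamma>0$ with
$$(1+\gamma)(s-n+k)>k,\qquad(1+\gamma)\alpha<1.\tag{5.1}$$
The second inequality allows us to choose $\beta\in(0,1)$ with
$$\gamma(1+\alpha-\beta)<1-\alpha.\tag{5.2}$$
Take $\Psi$, $c$ and $\theta_0$ from Lemma 5.1.

Given independent vectors $d_1,\dots,d_k$, choose a linear map $L:\mathbb R^n\to\mathbb R^k$ with $Ld_i=e_i$, and let $\lambda$ be the sum of its components. Choose closed balls $U_i$ centred at $d_i$, of positive radius, on which $\|Lv-e_i\|\le\theta_0$ and $\lambda(v)\ge1/2$.

For signs $\sigma_i$ and a positive integer $A$, let $K(g)$ be the set of points $x$ with $\|x\|\le A$ that have the following property: for each $i$ there is $v_i\in U_i$ such that
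$$\sigma_i\,q_g(x,v_i,t)\le A\quad\text{for all }t\in(0,1].$$
For $\varepsilon>0$, let $\mathcal O_\varepsilon$ be the set of $g\in Y_\alpha$ for which $K(g)$ is covered by finitely many open balls $B_l$ with $\sum_l(\operatorname{diam}B_l)^s<\varepsilon$. We claim that $\mathcal O_\varepsilon$ is open and dense.

Suppose that $g_l\to g$ and $x_l\in K(g_l)$. By compactness of the $U_i$, every cluster point of the bounded sequence $(x_l)$ lies in $K(g)$. Thus an open set containing $K(g)$ contains $K(g_l)$ for large $l$. This proves openness.

For density it suffices to approximate $g\in Y$. For such a function there is $A'$ with $|q_g(x,v,t)|\le A'$ for all $x$, all $t>0$ and all $v\in\bigcup_iU_i$. Fix $\Lambda$ with $\Lambda\min\{c,1/4\}>A+A'$. We distinguish two cases.

*Both signs occur among the $\sigma_i$.* Let $w$ be a $2$-periodic $C^1$ function with $w''=1$ on $(0,1)$ and $w''=-1$ on $(1,2)$. Put
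$$\psi_r(x)=\Lambda r^2w(\lambda(x)/r).$$
Then $\psi_r\in Y$ and $\|\psi_r\|_\alpha=O(r^{1-\alpha})$ as $r\downarrow0$. For $v\in\bigcup_iU_i$,
$$\lim_{t\downarrow0}q_{\psi_r}(x,v,t)=\pm\Lambda\lambda(v)^2.$$
The sign does not depend on $v$, because $\lambda(v)>0$. Choosing $i$ with $\sigma_i$ equal to this sign, we see that $x\notin K(g+\psi_r)$. So $K(g+\psi_r)$ is empty.

*All the $\sigma_i$ equal one sign $\sigma$.* Let $\chi$ be a smooth function that vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. For $0<r<1$ put $\eta=r^\gamma$ and
$$\Psi_\eta=\chi(\|p\|/\eta)\,\Psi,\qquad\psi_r(x)=\sigma\Lambda r^2\,\Psi_\eta(Lx/r),$$
where $\Psi_\eta=0$ on $\{p=0\}$. The functions $\Psi_\eta$ are smooth and uniformly bounded, and $\|\nabla^j\Psi_\eta\|=O(\eta^{\beta-j})$ for $j=1,2$. Thus $\psi_r\in Y$, and
$$\sup|\psi_r|=O(r^2),\qquad\sup\|\nabla\psi_r\|=O(r\eta^{\beta-1}),\qquad\sup\|\nabla^2\psi_r\|=O(\eta^{\beta-2}).$$
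Interpolating between the last two bounds and using (5.2), we obtain
$$\|\psi_r\|_\alpha=O(r^{1-\alpha}\eta^{\beta-1-\alpha})\to0.$$

If $\|p(Lx/r)\|>\eta$, Lemma 5.1 gives an index $i$ with $\sigma\nabla^2\psi_r(x)(v,v)\ge\Lambda c$ for all $v\in U_i$. Then $x\notin K(g+\psi_r)$. So for $x\in K(g+\psi_r)$, the point $Lx$ is within distance $O(r\eta)$ of the lattice $\pi r\mathbb Z^k$.

Since $\|x\|\le A$, only $O(r^{-k})$ lattice points are involved. The part of $K(g+\psi_r)$ corresponding to each of them is covered by $O((r\eta)^{k-n})$ open balls of diameter $r\eta$. The sum of the $s$th powers of all these diameters is
$$O\big(r^{(1+\gamma)(s-n+k)-k}\big),$$
which tends to $0$ by (5.1). This proves the claim.

Intersecting the sets $\mathcal O_{1/l}$, we find that $\mathcal H^s(K(g))=0$ for a residual set of $g$. For each $k$ and $s$, countably many of the products $U_1\times\dots\times U_k$ cover all independent $k$-tuples. By Remark 2.1(a), $S_k(g)$ is contained in the union of the corresponding sets $K(g)$, taken over all signs and all $A$. There are only countably many parameters in all. By Baire's theorem, $\dim_HS_k(g)\le n-k+k\alpha$ for every $k$ and every $g$ in a dense residual set.

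Such a $g$ is bounded, and it is nonconstant because $S_1(g)\neq\mathbb R^n$. For any $C\ne\mathbb R^m$ and $z\notin C$, Remark 2.1(b) shows that $f=gz$ is not $C$-convex and that $Z_k(f)\subset S_k(g)$. Corollary 3.5 gives $\dim_HZ_k(f)\ge n-k+k\alpha$; for $\alpha=0$ we use its first assertion. Both equalities follow. □

**Example 5.1.** Let $n=2$, $0<\alpha<1$ and $C\neq\mathbb R^m$. A function with $\alpha$-Hölder derivative that passes the test in all directions, outside a set of dimension less than $1+\alpha$, is $C$-convex. On the other hand, the function $f$ of Theorem 5.2 is not $C$-convex. Yet at each point outside a set of dimension $2\alpha$, it satisfies $D^2f(x)(d,0)\cap C\neq\emptyset$ for all $d$ off a single line. Omitting one line of directions at each point thus lowers the critical dimension from $1+\alpha$ to $2\alpha$.

**Remark 5.1.** For $k\ge2$ and $0<\alpha<1$, Theorem 5.2 determines the least dimension of $Z_k(f)$ among functions with $\alpha$-Hölder derivative that are not $C$-convex. We do not decide whether $Z_k(f)$, like $N_f(V)$, can have $\sigma$-finite measure in that dimension.

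## 6. Optimality Conditions

Let $X\subset\Omega$ and $\operatorname{int}C\neq\emptyset$. A point $x_0\in X$ is a *weak minimum point* of $f$ on $X$ if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all $x\in X$. For differentiable data, Theorem 3.3 lets us replace the convexity assumption in [6, Theorem 5.3] by the second order test.

**Corollary 6.1.** *Let $f$ be differentiable and satisfy condition (iii) of Theorem 3.3, or let $f\in C^{1,\omega}_{\rm loc}$ satisfy condition (iv). Let $X$ be star shaped at $x_0$. Then $x_0$ is a weak minimum point if and only if*
$$\nabla f(x_0)(x-x_0)\notin-\operatorname{int}C\quad\text{for all }x\in X.$$

*Proof.* Suppose that $\nabla f(x_0)(x-x_0)\in-\operatorname{int}C$ for some $x\in X$. Then for small $t>0$ the feasible point $x_t=x_0+t(x-x_0)$ satisfies $f(x_t)-f(x_0)\in-\operatorname{int}C$.

Conversely, suppose that $f(x)-f(x_0)\in-\operatorname{int}C$ for some $x\in X$. By Theorem 3.3 the function $f$ is $C$-convex, so
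$$\nabla f(x_0)(x-x_0)\in f(x)-f(x_0)-C\subset-\operatorname{int}C.\qquad\square$$

## References

[1] O. ALVAREZ, J.-M. LASRY AND P.-L. LIONS, Convex viscosity solutions and state constraints, *J. Math. Pures Appl.*, **76** (1997), 265–288.

[2] A. BEN-TAL AND J. ZOWE, Directional derivatives in nonsmooth optimization, *J. Optim. Theory Appl.*, **47** (1985), 483–490.

[3] L.A. CAFFARELLI AND X. CABRÉ, *Fully Nonlinear Elliptic Equations*, Amer. Math. Soc., Providence, 1995.

[4] L. CAFFARELLI, Y.Y. LI AND L. NIRENBERG, Some remarks on singular solutions of nonlinear elliptic equations. III: viscosity solutions, including parabolic operators, arXiv:1101.2833.

[5] N.H. CHIEU AND N.Q. HUY, Second-order subdifferentials and convexity of real-valued functions, *Nonlinear Anal.*, **74** (2011), 154–160.

[6] C. CUSANO, M. FINI AND D. LA TORRE, Characterizations of convex vector functions and optimization, *J. Inequal. Pure Appl. Math.*, **5**(4) (2004), Art. 101.

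[7] I. GINCHEV AND V.I. IVANOV, Second-order characterizations of convex and pseudoconvex functions, *J. Appl. Anal.*, **9** (2003), 261–273.

[8] F.R. HARVEY AND H.B. LAWSON, JR., The AE theorem and addition theorems for quasi-convex functions, arXiv:1309.1770.

[9] D. HRUŠKA, D. POKORNÝ AND M. RMOUTIL, On removable sets for convex functions II, arXiv:2612.18556.

[10] L.R. HUANG AND K.F. NG, On lower bounds of the second-order directional derivatives of Ben-Tal, Zowe, and Chaney, *Math. Oper. Res.*, **22** (1997), 747–753.

[11] P. MATTILA, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[12] V.T. PHAT, New characterizations of nonsmooth convex functions via generalized derivatives, arXiv:2603.24951.

[13] D. POKORNÝ AND M. RMOUTIL, On removable sets for convex functions, *J. Math. Anal. Appl.*, **415** (2014), 803–815.

[14] J. RIIHENTAUS, Subharmonic functions, mean value inequality, boundary behavior, nonintegrability and exceptional sets, arXiv:math/0312508.

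[15] V.L. SHAPIRO, Subharmonic functions and Hausdorff measure, *J. Differential Equations*, **27** (1978), 28–45.

[16] J. TABOR AND J. TABOR, Extensions of convex and semiconvex functions and intervally thin sets, *J. Math. Anal. Appl.*, **365** (2010), 43–49.
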